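# Sparse Recovery by Smoothed $\ell^0$ under the Null Space Property, in Time Linear in the Size of the Dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mohimani, Babaie-Zadeh, Gorodnitsky and Jutten proved that the Smoothed $\ell^0$ algorithm (SL0) converges under a restricted isometry type condition. They also showed that its cost is quadratic for Gaussian dictionaries when all dimensions grow proportionally. We strengthen both conclusions. SL0 converges under the null space property, which is the exact condition for the success of Basis Pursuit. If its inner loop is run coordinatewise, with widths adapted to the columns, then at a fixed null space margin each halving of the error bound costs $O(mn)$ operations. This holds for every $n\times m$ dictionary and every sparsity level, after a precomputation independent of the signal. In contrast, every deterministic method that uses the dictionary only through matrix-vector products needs order $n^{1/3}$ products on some instance. We also obtain a smaller noise constant, exact recovery in a number of operations bounded in terms of the dimensions alone, and a randomized nearly linear time decoder that needs no precomputation when the rows are orthonormal.

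**Index Terms.** Compressed sensing, sparse decomposition, smoothed $\ell^0$, null space property, decoding complexity.

## I. Introduction

Compressed sensing, sparse component analysis and atomic decomposition all lead to the problem
$$(P_0):\qquad \min\|s\|_0\quad\text{s.t.}\quad As=x .$$
Here $A=[a_1,\dots,a_m]$ is an $n\times m$ dictionary of rank $n<m$ with nonzero columns. Of the two classical approaches, Matching Pursuit (MP) [3] is cheap, while Basis Pursuit (BP) [4], which minimizes $\|s\|_1$, has the stronger guarantees.

SL0 [2] was designed to be both fast and accurate. It maximizes a smooth approximation of the number of zero entries by projected steepest ascent, while a width $\sigma$ is gradually lowered. Its convergence was established in [1] in terms of
$$\gamma_0=\max_{|I|\le n_0}\ \max_{Ah=0,\ h\ne0}\frac{\|h_I\|^2}{\|h_{I^c}\|^2},$$
where $\|\cdot\|$ is the Euclidean norm and $h_I$ is the restriction of $h$ to $I$. The main theorem there [1, Theorem 6] states that SL0 stably recovers all $k$-sparse vectors if
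$$k<\frac{n_0}{2+2\gamma_0}.\tag{1}$$

The schedule of that theorem uses at least $11(1+\gamma_0)m/n_0$ values of $\sigma$ per halving. Each ascent step multiplies by a precomputed $m\times m$ projector. The resulting cost is $O(m^2)$ for proportionally growing Gaussian systems [1, Theorem 7], but it can be polynomially larger for other systems satisfying (1). Moreover, (1) is more restrictive than the condition needed by BP. This paper removes both limitations.

### A. Null Space Margin and Overview of the Results

We say that a set $S\subseteq\{1,\dots,m\}$ has *margin* $\eta\in(0,1]$ if
$$\|h_{S^c}\|_1-\|h_S\|_1\ge\eta\|h\|_1\qquad\text{whenever }Ah=0.\tag{2}$$
The matrix satisfies $\mathrm{NSP}(k,\eta)$ if every set of size at most $k$ has margin $\eta$. BP recovers all $k$-sparse vectors if and only if this holds for some $\eta>0$ [5, Chapter 4].

Our main result, Theorem 1, shows that under $\mathrm{NSP}(k,\eta)$ a deterministic coordinatewise form of SL0 recovers every $k$-sparse vector to relative $\ell^1$ error $\delta<1$ in
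$$O\big(\eta^{-3}\,mn\,\log(2n/\eta\delta)\big)$$
operations. No condition number or isometry constant appears. As in [1], an $m\times m$ matrix depending only on $A$ is computed beforehand. Condition (1) implies $\eta\ge0.47$, so the theorem covers all systems treated in [1]. Operations are counted in exact real arithmetic.

The closest earlier results known to us are the following, compared at fixed $\eta$.

* Chen and Gu [6] proved convergence of projected gradient methods for weakly convex penalties under a null space condition, when the nonconvexity is small relative to the initial error.
* Restarted accelerated gradient methods need $O(\sqrt m)$ projections per halving of the error [7], that is, $O(m^{3/2}n)$ operations.
* The global bound for iteratively reweighted least squares allows up to order $m$ least squares problems per halving [8].
* General linear programming takes $\tilde O(mn+n^{2.5})$ time [9], or roughly the time of an $m\times m$ matrix multiplication [10]. These solvers need no precomputation. The first is nearly linear only for $m\gtrsim n^{3/2}$.
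* Nearly linear time is known under restricted isometry or bounded restricted condition numbers [11], [12], and in a semi-random extension of that setting [13].

To our knowledge, no earlier decoder was shown to have nearly linear cost per signal for all dimensions under the null space property alone. Theorem 3 shows that no deterministic method based only on matrix-vector products can have it.

Several ingredients are borrowed. Updating correlations through a stored Gram matrix goes back to MP [3]. Fixed-size forward and backward coordinate steps are used in [14]. Preconditioning by John's ellipsoid is used for linear programs in [15], and Lemma 1 is the algorithm of [16]. The penalty in Section II is that of [17], and the view of SL0 as thresholding followed by projection appears in [18]. The new point is that (2) bounds the *total number of coordinate steps* at each width by $O(n)$.

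Section II proves the main theorem. Section III treats noise and compares the result with [1]. Section IV studies the original steepest ascent loop and proves the lower bound. Section V gives exact recovery and the decoder without precomputation.

## II. Convergence Analysis

Throughout, $x\ne0$, the set $S$ has margin $\eta$, and $s_*$ is any solution of $As=x$. Put
$$e=\|(s_*)_{S^c}\|_1,\qquad \theta=\eta/4.$$
The algorithms know $\eta$, but not $S$ or $e$. The exactly sparse case is $e=0$.

### A. Basic Definitions

**Definition 1.** For positive weights $w_1,\dots,w_m$, let
$$W=\operatorname{diag}(w),\quad N=\sum_iw_i,\quad M=AWA^T,\quad H=A^TM^{-1}A.$$
The weights are *admissible* if $H_{ii}\le1$ and $w_i\ge N/(3m)$ for all $i$.

For admissible weights, $|H_{ij}|\le1$ because $H$ is positive semidefinite. Also $N\ge\sum_iw_iH_{ii}=n$.

**Lemma 1.** *The weights $w_i=1$ are admissible. Admissible weights with $N=3n$ can be computed in $O(mn^2\log(2m/n))$ operations.*

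*Proof.* Let $d_i(w)=a_i^T(AWA^T)^{-1}a_i$. The numbers $w_id_i(w)$ are the diagonal entries of an orthogonal projector of rank $n$. They lie in $(0,1]$ and sum to $n$. This proves the first claim.

Set $w_i^{(0)}=n/m$ and $w_i^{(t+1)}=w_i^{(t)}d_i(w^{(t)})$. For $T=\lceil\log_2(m/n)\rceil$,
$$\prod_{t<T}d_i(w^{(t)})=w_i^{(T)}/w_i^{(0)}\le2^T.$$
The function
$$\frac1{d_i(w)}=\min\Big\{\sum_jw_j\langle a_j,y\rangle^2:\ \langle a_i,y\rangle=1\Big\}$$
is concave, nondecreasing and homogeneous of degree one in $w$. Let $\bar w$ be the average of $w^{(0)},\dots,w^{(T-1)}$. Concavity and the arithmetic-geometric mean inequality give $1/d_i(\bar w)\ge1/2$. Hence $w_i=2\bar w_i+n/m$ is admissible, with $N=3n$. ∎

We use the quadratic spline of [1],
$$f_\gamma(t)=\begin{cases}1-t^2/(1+\gamma),&|t|\le1,\\ (1+\gamma-|t|)^2/(\gamma^2+\gamma),&1\le|t|\le1+\gamma,\\ 0,&|t|\ge1+\gamma,\end{cases}$$
and the objective $F_\sigma(s)=\sum_iw_if_\gamma(s_i/(w_i\sigma))$. For unit weights this is exactly the objective of [1].

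**Definition 2.** Let $\Gamma_i=(1+\gamma)w_i\sigma$ and $p_i(t)=\int_0^{|t|}(1-u/\Gamma_i)_+\,du$. For $z\in\mathbb R^m$, define
$$g=A^TM^{-1}(x-Az),\qquad s(z)=z+Wg,$$
$$G_\sigma(z)=\frac1{2\sigma}\sum_iw_ig_i^2+\sum_ip_i(z_i).$$

**Remark 1.** The vector $s(z)$ minimizes $\sum_i(s_i-z_i)^2/w_i$ subject to $As=x$. A direct calculation on the three pieces of the spline gives
$$\min_t\Big\{\frac{(s_i-t)^2}{2w_i\sigma}+p_i(t)\Big\}=\frac{\Gamma_i}2\Big(1-f_\gamma\Big(\frac{s_i}{w_i\sigma}\Big)\Big).$$
Thus minimizing $G_\sigma$ and maximizing $F_\sigma$ on $\{As=x\}$ are the two partial minimizations of one function of $(s,z)$.

The first term of $G_\sigma$ equals $(x-Az)^TM^{-1}(x-Az)/(2\sigma)$. Its gradient is $-g/\sigma$ and its Hessian is $H/\sigma$. The one-sided derivative of $G_\sigma$ along coordinate $i$, in direction $\xi\in\{-1,1\}$, is therefore
$$D(i,\xi)=-\frac{\xi g_i}\sigma+\begin{cases}1,&z_i=0,\\ \xi\operatorname{sign}(z_i)(1-|z_i|/\Gamma_i)_+,&z_i\ne0.\end{cases}$$

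**Definition 3.** The point $z$ is *settled* if $D(i,\xi)\ge-\theta$ for all $i,\xi$. It is *confined* if $|z_i|\le\theta\Gamma_i$ for all $i\notin S$.

A settled point satisfies
$$\|g\|_\infty\le(1+\theta)\sigma\le1.25\,\sigma.\tag{3}$$

### B. Accuracy of settled points

**Lemma 2.** *Let $As=x$, and let $v$ belong to the row space of $A$. Suppose that $\|v\|_\infty\le1+\theta$ and*
$$v_is_i\ge(1-2\theta)|s_i|-w_i\sigma/4\qquad(i\notin S).$$
*Then*
$$\|s-s_*\|_1\le\frac{4e+N\sigma/2}{\eta}.\tag{4}$$

*Proof.* The vector $h=s-s_*$ lies in the null space, so
$$\begin{aligned}0=\langle v,h\rangle&\ge-(1+\theta)\|h_S\|_1+(1-2\theta)\big(\|h_{S^c}\|_1-e\big)-N\sigma/4-(1+\theta)e\\&\ge(\eta-2\theta)\|h\|_1-2e-N\sigma/4 .\end{aligned}$$
Since $\eta-2\theta=\eta/2$, this is (4). ∎

**Corollary 1.** *If $z$ is settled and confined, then $s(z)$ satisfies (4).*

*Proof.* Take $v=g/\sigma$, which lies in the row space and is bounded by (3). For $i\notin S$ with $z_i\ne0$, the inequality $D(i,-\operatorname{sign}z_i)\ge-\theta$ and confinement give $v_iz_i\ge(1-2\theta)|z_i|$. This also holds when $z_i=0$. Since $s_i=z_i+w_i\sigma v_i$,
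$$v_is_i\ge(1-2\theta)|s_i|+w_i\sigma(v_i^2-|v_i|)\ge(1-2\theta)|s_i|-w_i\sigma/4.$$
Lemma 2 applies. ∎

### C. Bounded total decrease of the cost

**Lemma 3.** *Let the weights be admissible, $z\in\theta\sigma\mathbb Z^m$ and $D(i,\xi)<-\theta$. Adding $\xi\theta\sigma$ to $z_i$ lowers $G_\sigma$ by at least $\theta^2\sigma/2$.*

*Proof.* The step stays in one of the closed half-lines with endpoint zero, and $p_i$ is concave on each of them. The change in $G_\sigma$ is thus at most
$$\theta\sigma D(i,\xi)+\frac{(\theta\sigma)^2H_{ii}}{2\sigma}\le-\frac{\theta^2\sigma}2.\qquad∎$$

**Lemma 4.** *Every confined point satisfies $G_\sigma(z)\ge G_\sigma(s_*)-2e-N\sigma/2$.*

*Proof.* Put $u=z-s_*$. Each $p_i$ is 1-Lipschitz and vanishes at zero, and $p_i(z_i)\ge(1-\theta)|z_i|$ for $i\notin S$. Hence
$$\sum_i\big(p_i(z_i)-p_i(s_{*i})\big)\ge(1-\theta)\|u_{S^c}\|_1-\|u_S\|_1-2e.$$
The vector $h=u+Wg$ lies in the null space. By (2), the right side is at least
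$$(\eta-\theta)\|h\|_1-\|Wg\|_1-2e\ge-\|Wg\|_1-2e.$$
The quadratic term of $G_\sigma$ vanishes at $s_*$. It remains to note that
$$\sum_iw_i\big(g_i^2/(2\sigma)-|g_i|\big)\ge-N\sigma/2.\qquad∎$$

### D. The parameters and the main theorem

> **Fig. 1. Coordinatewise SL0.**
>
> * Once per dictionary: choose admissible weights, and store $A^TM^{-1}$ and $H$.
> * Initialization: take $\gamma\ge1500m/\eta^3$ and $L=\lceil450N/\eta^3\rceil$. Set $z=0$, $g=A^TM^{-1}x$, $\sigma_0=\|g\|_\infty$ and $\hat s=Wg$.
> * For $j=1,\dots,J$, with $\sigma=\sigma_j=2^{-j}\sigma_0$:
>   1. While some $D(i,\xi)<-\theta$, and at most $L$ times, add $\xi\theta\sigma$ to $z_i$ and subtract $\xi\theta\sigma$ times column $i$ of $H$ from $g$.
>   2. If $z$ is settled, set $\hat s=z+Wg$. Otherwise stop.
> * Output $\hat s$.

**Theorem 1.** *After the precomputation, the algorithm of Fig. 1 uses $O(\eta^{-3}(J+1)mN)$ operations. This is $O(\eta^{-3}(J+1)mn)$ for the weights of Lemma 1 with $N=3n$.*

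*If $J=0$ or $N\sigma_J\ge e$, the output satisfies (4) with $\sigma=\sigma_J$. In all cases,*
$$\|\hat s-s_*\|_1\le\frac{2^{-J}N}{2\eta}\,\|s_*\|_1+\frac{240\,e}{\eta^2}.\tag{5}$$

*Proof.* The initialization costs $O(mn)$. Finding and performing one step costs $O(m)$. This gives the operation count. We will also use
$$L\theta\le113N/\eta^2,\qquad \theta\Gamma_i\ge125N\sigma/\eta^2.\tag{6}$$

*Step 1: induction over the stages.* We claim that stage $j$ ends at a settled and confined point if $j=0$ or $N\sigma_j\ge e$. For $j=0$, the point $z=0$ has both properties by the choice of $\sigma_0$.

Let $j\ge1$ and $\sigma=\sigma_j$, with $e\le N\sigma$. Apply (3) and Corollary 1 to the preceding stage, whose width was $2\sigma$. At the start of stage $j$,
$$\|g\|_\infty\le2.5\sigma,\qquad \|z-s_*\|_1\le\frac{5N\sigma}\eta+2.5N\sigma\le\frac{7.5N\sigma}\eta.$$
Since the $p_i$ are 1-Lipschitz,
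$$G_\sigma(z)-G_\sigma(s_*)\le3.125N\sigma+7.5N\sigma/\eta<11N\sigma/\eta.$$
During the stage, every $i\notin S$ satisfies
$$|z_i|\le e+7.5N\sigma/\eta+L\theta\sigma\le122N\sigma/\eta^2.$$
By (6), all points of the stage are confined. Lemma 4 then bounds the total decrease of $G_\sigma$ by $13.5N\sigma/\eta$.

Halving $\sigma$ refines the lattice $\theta\sigma\mathbb Z^m$, so Lemma 3 applies to every step. If $L$ steps were made, the decrease would be at least $L\theta^2\sigma/2>14N\sigma/\eta$. Hence the loop ends earlier, at a settled point. This proves the claim.

*Step 2: the case $J=0$ or $N\sigma_J\ge e$.* Corollary 1 gives (4). Since $\sigma_0=\|Hs_*\|_\infty\le\|s_*\|_1$, we also get (5).

*Step 3: the remaining case.* Let $j<J$ be the last index with $N\sigma_j\ge e$, or $j=0$ if there is none. Then $N\sigma_j<2e$. At the end of stage $j$, (3) and (4) give $\|z-s_*\|_1\le5e/\eta+2.5e$. All later steps together have $\ell^1$ length at most
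$$L\theta\sum_{l>j}\sigma_l\le226e/\eta^2.$$
The output is formed at a settled point of a stage $l\ge j$, where $\|Wg\|_1\le2.5e$. Adding the three bounds gives (5). ∎

**Remark 2.** The precomputation takes $O(m^2n)$ operations and $O(m^2)$ memory. With unit weights, $I-H$ is the projector stored in [1]. The unmodified objective of [1] thus gives $O(\eta^{-3}m^2)$ operations per halving.

**Remark 3.** Unlike [1], the proof does not use local concavity of $F_\sigma$. The large value of $\gamma$ makes the penalty close to $\ell^1$ outside $S$, in the spirit of [6]. It does not affect the operation count.

## III. The Noisy Case

We first relate $\gamma_0$ to the margin, by a standard type of norm comparison for sorted vectors.

**Lemma 5.** *Let $1\le k<n_0\le n$, $\gamma_0<\infty$, and*
$$\rho^2=\frac{\gamma_0^2\,k}{4(1+\gamma_0)(n_0-k)}.$$
*If $\rho<1$, then $\mathrm{NSP}(k,\frac{1-\rho}{1+\rho})$ holds. Moreover, every null vector satisfies*
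$$\|h\|\le\sqrt{\frac{1+\gamma_0}{4n_0}}\,\|h\|_1.\tag{7}$$

*Proof.* Let $a$ be the sum of the $k$ largest moduli of $h$, and $b=\|h\|_1-a$. Let $I$ index the $n_0$ largest moduli, and let $t$ be the least of these. Then
$$\frac{a^2}k+(n_0-k)t^2\le\|h_I\|^2\le\gamma_0\|h_{I^c}\|^2\le\gamma_0t\big(b-(n_0-k)t\big).$$
Rearranging and maximizing over $t$ gives $a\le\rho b$, which is the first claim. For the second,
$$\|h_{I^c}\|^2\le t(\|h\|_1-n_0t)\le\|h\|_1^2/(4n_0),$$
and $\|h\|^2\le(1+\gamma_0)\|h_{I^c}\|^2$. ∎

The condition $\rho<1$ is equivalent to
$$k<\frac{4(1+\gamma_0)}{(2+\gamma_0)^2}\,n_0.$$
This exceeds the range (1) by a factor between 2 and 8, which tends to 8 as $\gamma_0$ grows. Under (1) itself, $k/(n_0-k)<1/(1+2\gamma_0)$. Hence $\rho^2<1/8$, and we may take $\eta=0.47$.

**Corollary 2.** *Assume $AA^T=I$ and (1). Let $x=As_0+\nu$, where $\|s_0\|_0\le k$, $\|\nu\|\le\epsilon$ and $\epsilon>0$. Use weights with $N=3n$. Let $J$ be the last index with $N\sigma_J\ge\sqrt m\,\epsilon$, or zero if there is none. Then Fig. 1 uses $O((J+1)mn)$ operations, with an absolute constant, and*
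$$\|\hat s-s_0\|\le\Big(1+6\sqrt{(1+\gamma_0)m/n_0}\Big)\epsilon.$$

*Proof.* Take $s_*=s_0+A^T\nu$ and $S=\operatorname{supp}s_0$. Then $e\le\sqrt m\,\epsilon$ and $N\sigma_J<2\sqrt m\,\epsilon$. Theorem 1 gives $\|\hat s-s_*\|_1\le5\sqrt m\,\epsilon/0.47$. Apply (7), and use $\|s_*-s_0\|\le\epsilon$. ∎

**Remark 1.** The noise constant of [1, Theorem 6] is at least $1+32\sqrt{1+\gamma_0}\,m/n_0$, which is always larger.

**Remark 2.** Bound (5) needs no knowledge of the noise level. It also covers approximately sparse $s_0$, since then $e\le\|(s_0)_{S^c}\|_1+\sqrt m\,\epsilon$.

## IV. The Steepest Ascent Loop and Its Limits

### A. Convergence under the null space property

The weaker hypothesis also suffices for the original inner loop. Take unit weights, let $P$ be the orthogonal projector onto the null space of $A$, and put
$$\Phi(s)=\sum_i\phi(s_i)=\tfrac12(1+\gamma)\sigma\,\big(m-F_\sigma(s)\big).$$
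With step parameter $\mu=(1+\gamma)/2$, the SL0 step $s\leftarrow s+\mu\sigma^2P\nabla F_\sigma(s)$ becomes $s\leftarrow s-\sigma d$, where $d=P\nabla\Phi(s)$.

**Theorem 2.** *Let $\gamma\ge1500m/\eta^3$. Start from $s=A^\dagger x$, and use the widths $\sigma_j=2^{-j}\|A^\dagger x\|_\infty$. At each width, iterate until $\|d\|\le\theta$. Every stage with $m\sigma_j\ge e$ ends within $240m/\eta^3$ steps, at a point satisfying (4) with $N=m$.*

*Proof.* We have $|\phi'|\le1$, and the slope of $\phi'$ is at most $1/\sigma$. For $|t|\le\theta\gamma\sigma$, the formula for the spline gives
$$t\phi'(t)\ge(1-\theta)|t|-\sigma/4,\qquad \phi(t)\ge(1-\theta)|t|-\sigma/2.\tag{8}$$
Corollary 1 with $z=0$ gives (4) at stage zero. Inductively, a stage with $e\le m\sigma$ starts with $\|s-s_*\|_1\le5m\sigma/\eta$, and hence with $\Phi(s)-\Phi(s_*)\le5m\sigma/\eta$.

Consider the region where $|s_i|\le\theta\gamma\sigma$ for all $i\notin S$. For feasible $s$ in this region, (8) and (2) give
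$$\Phi(s)-\Phi(s_*)\ge(\eta-\theta)\|s-s_*\|_1-2e-m\sigma/2\ge-2.5m\sigma.$$
A step has Euclidean length $\sigma\|d\|\le\sigma\sqrt m$ and lowers $\Phi$ by at least $\sigma\|d\|^2/2$, where $\|d\|>\theta$. While the iterates stay in the region, they therefore make at most $240m/\eta^3$ steps, of total length at most $60m\sigma/\eta^2$. Even after one more step,
$$|s_i|\le(1+5+60+1)m\sigma/\eta^2\le\theta\gamma\sigma\qquad(i\notin S).$$
So the iterates never leave the region. At termination, $v=\nabla\Phi(s)-d$ satisfies the hypotheses of Lemma 2, by (8). ∎

### B. A lower bound for matrix-vector methods

Theorem 2 allows many full products per stage. We now show that polynomially many products are unavoidable, even under (1). The proof uses Nemirovsky's resisting oracle [19]. A related lower bound for matrix games is in [20].

**Theorem 3.** *Let $k\ge16$ be a power of two, $n=96k^3$, $m=n+k$ and $n_0=8k^3$. Consider a deterministic algorithm that receives $x$ and accesses $A$ only through at most $k/5$ products with $A$ or $A^T$. There are a matrix $A$ with orthonormal rows satisfying (1), and a nonzero $k$-sparse $s_0$, such that its output on $x=As_0$ satisfies $\|\hat s-s_0\|\ge\|s_0\|/2$.*

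*Proof.* *Step 1: the matrices.* There is a list of $8k^2$ vectors in $\{-1,1\}^k$ whose coordinates, under the uniform distribution, are unbiased and 4-wise independent [21]. Repeat the list to obtain $n$ rows, and divide by $\sqrt n$. The resulting $n\times k$ matrix $B$ has orthonormal columns, and $\sum_i(Bu)_i^4\le3\|u\|^4/n$. By Cauchy–Schwarz,
$$\|(Bu)_I\|^2\le\tfrac12\|u\|^2\qquad(|I|\le n_0=n/12).\tag{9}$$
Complete $B$ to an orthogonal matrix $[B,B_\perp]$.

Given an orthonormal basis $v_1,\dots,v_k$ of $\mathbb R^k$, extend it to all integer indices by $v_{j+k}=-v_j$. Define the orthogonal matrix $\Sigma$ by $\Sigma v_j=v_{j+1}$, put $C_\pm=(I\pm\Sigma)/2$, and let
$$A=\begin{pmatrix}C_-&-C_+B^T\\0&B_\perp^T\end{pmatrix}.$$
Then $AA^T=I$. The null space consists of the vectors $h=(C_+u,BC_-u)$, and $\|h\|=\|u\|$.

Since $\Sigma^k=-I$, we have $\|C_-u\|\ge\sin(\pi/2k)\|u\|\ge\|u\|/k$. With (9), this gives $1+\gamma_0\le2k^2$, so (1) holds. Take $s_0=(v_1+\dots+v_k,\,0)$. Then $x=(v_1,0)$ and $\|s_0\|^2=k$.

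*Step 2: the adversary.* A product with $A$ or $A^T$ can be answered using one product with $\Sigma$ or $\Sigma^T$. Fix $v_1$ at the start. Suppose that $v_a,\dots,v_b$ have been fixed when a query $y\in\mathbb R^k$ arrives. Choose the next orthonormal vector $v_{b+1}$ so that $y\in\operatorname{span}(v_a,\dots,v_{b+1})$. Then choose two further orthonormal vectors $v_{a-1}$ and $v_{b+2}$. This determines both $\Sigma y$ and $\Sigma^Ty$.

At the end, fix one more vector so that the first $k$ coordinates of $\hat s$ form a vector in the span of those fixed. Complete the basis arbitrarily. At most $3k/5+2$ vectors were fixed, and $s_0$ has coefficient $\pm1$ on each of the others. Hence $\|\hat s-s_0\|^2\ge2k/5-2\ge k/4$. ∎

**Remark 1.** The theorem covers steepest ascent SL0 with any kernel and schedule, as well as iterative thresholding and restarted gradient methods. With dense products, they need order $m^{7/3}$ operations on these instances. Fig. 1 reaches the same accuracy in $O(m^2\log m)$ operations per signal, because it reads single columns of $H$.

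## V. Completing the Complexity Analysis

### A. Exact recovery, with known or unknown margin

The cost in [1] grows without bound as the target error tends to zero, and so does the cost in Theorem 1. This can be avoided, whatever the dynamic range of the signal.

**Theorem 4.** *Let $x=As_0$ with $\|s_0\|_0\le k$.*

*(i) If $\operatorname{supp}s_0$ has a known margin $\eta$, then $s_0$ can be computed exactly in $O(\eta^{-3}kmn\log(m/\eta))$ operations after the precomputation.*

*(ii) If BP recovers all $k$-sparse vectors, then $s_0$ can be computed exactly from $(A,x,k)$ in $O(km^5n\log m)$ arithmetic operations and comparisons, however small the margin is.*

*Proof.* (i) Use weights with $N=3n$, and write $\|y\|_M^2=y^TM^{-1}y$, so that $\|a_i\|_M\le1$. Maintain a set $T\subseteq\operatorname{supp}s_0$, initially empty. Let $c$ minimize $\|x-Ac\|_M$ among vectors supported on $T$, and put $x'=A(s_0-c)$.

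If $x'=0$, then (2) gives $s_0=c$. Otherwise let $b=\|(s_0)_{T^c}\|_\infty$. The initial width for the input $x'$ satisfies
$$\sigma_0\le\|x'\|_M\le\|A(s_0)_{T^c}\|_M\le kb.$$
Run Fig. 1 on $x'$ with the least $J$ such that $2^J>kN/\eta$. By (4) with $e=0$, the output is at $\ell^1$ distance less than $b/2$ from $s_0-c$. Its largest entry in modulus outside $T$ therefore has its index in $\operatorname{supp}s_0$. Add that index to $T$.

There are at most $k$ rounds. Updating $c$ by Gram–Schmidt costs $O(n^2)$ per round.

(ii) Let $S=\operatorname{supp}s_0$ and $j\in S$. For a null vector $h$, put $\Delta=\|h_{S^c}\|_1-\|h_S\|_1\ge0$. Choose $l\notin S$ maximizing $|h_l|$, so that $|h_l|\ge\|h\|_1/(2m)$. The null space property for $(S\setminus\{j\})\cup\{l\}$ gives $\Delta\ge2(|h_l|-|h_j|)$. Hence
$$\Delta+\tfrac12|h_j|\ge\tfrac14\Delta+\tfrac12|h_j|\ge\tfrac12|h_l|\ge\frac{\|h\|_1}{4m}.$$
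Doubling column $j$ of $A$ halves coordinate $j$ of every null vector. So $S$ has margin $1/(4m)$ for the rescaled matrix.

For each $j=1,\dots,m$, run at most $k$ rounds of (i) on the rescaled matrix with $\eta=1/(4m)$, and undo the scaling. Accept any $k$-sparse solution of $As=x$. Some run finds one, and it is unique. ∎

### B. Recovery without precomputation

For orthonormal rows, the normalization used in [1], sampling can replace the stored matrix $H$. The resulting decoder keeps the geometric outer loop, but uses a convex cost in place of the spline. Its inner loop adapts the stochastic primal-dual method of Clarkson, Hazan and Woodruff [22]. Related entry sampling is developed in [23].

**Theorem 5.** *Let $AA^T=I$, $J\ge1$ and $0<\beta<1$. There is a randomized algorithm, using no precomputation and $O(m)$ memory besides $A$, whose expected cost is*
$$O\big(\eta^{-2}\,m(n+\log m)\,\log m\cdot J\log(2J/\beta)\big)$$
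*and whose output satisfies, with probability at least $1-\beta$,*
$$\|\hat s-s_*\|_1\le\big(2^{1-J}\sqrt m\,\|x\|+6e\big)/\eta.$$

Here elementary functions and uniform random draws have unit cost.

*Proof.* *Step 1: an exact penalty.* Use unit weights, so that $s(z)=z+A^T(x-Az)$, and let
$$\Psi(z)=\|z\|_1+2\sqrt m\,\|Az-x\|.$$
Since $\|s(z)-z\|_1\le\sqrt m\|Az-x\|$, we have $\Psi(z)\ge\|s(z)\|_1+\|s(z)-z\|_1$. Thus the minimum $\Psi^*$ is attained at a BP solution $\bar s$.

By (2), every feasible $s$ satisfies $\|s\|_1\ge\|s_*\|_1+\eta\|s-s_*\|_1-2e$. Consequently,
$$\eta\|s(z)-s_*\|_1+\|s(z)-z\|_1\le\Psi(z)-\Psi^*+2e.\tag{10}$$
Applying this to $z$ and to $\bar s$ gives
$$\eta\|z-\bar s\|_1\le\Psi(z)-\Psi^*+4e.\tag{11}$$

*Step 2: the inner loop.* Given $z^0$ and $R$ with $\|z^0-\bar s\|_1\le R$, we construct a random $z$ with
$$\mathbb E\Psi(z)-\Psi^*\le\eta R/8.\tag{12}$$
Put $\bar u=(\bar s-z^0)/R$ and $b=(x-Az^0)/R=A\bar u$. Then $\|\bar u\|_1\le1$ and $\|b\|\le1$. Define
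$$\mathcal L(u,y)=\|z^0/R+u\|_1+\langle y,Au-b\rangle.$$
Its maximum over the ball $Y=\{\|y\|\le2\sqrt m\}$ is $\Psi(z^0+Ru)/R$. Also $\mathcal L(\bar u,y)=\Psi^*/R$ for all $y$. Set
$$q_j=\max\{\|a_j\|^2,1/m\},\quad T=\Big\lceil\frac{14400\,m\log(2m)}{\eta^2}\Big\rceil,\quad \tau=\sqrt{\frac{\log(2m)}{20mT}}.$$
Then $q_j\le1$ and $\sum_jq_j\le n+1$.

Maintain $y\in Y$, initially zero, and $2m$ weights $\lambda_{j,\xi}$, $\xi=\pm1$, initially one. Let $Z$ be their sum and $u_j=(\lambda_{j,1}-\lambda_{j,-1})/Z$. Repeat the following $T$ times.

1. Draw $(l,\xi)$ with probability $\lambda_{l,\xi}/Z$, and put $\hat d=\xi a_l-b$.
2. Draw a row $i$ with probability $y_i^2/\|y\|^2$, and independently draw $U$ uniformly from $[0,1]$. Put
$$\hat c_j=\frac{\mathbf 1\{q_j\ge U\}}{q_j}\Big(\operatorname{sign}(z^0_j+Ru_j)+\frac{A_{ij}\|y\|^2}{y_i}\Big),$$
omitting the last term if $y=0$.
3. Multiply each $\lambda_{j,\xi}$ by $\exp(-\chi(\tau\xi\hat c_j))$, where $\chi$ clips to $[-1,1]$. Replace $y$ by the projection of $y+\sqrt{m/T}\,\hat d$ onto $Y$.

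Return $z=z^0+\frac RT\sum_tu_t$, where $(u_t,y_t)$ is the state at the start of iteration $t$.

*Step 3: accuracy.* Conditionally on the past, $\hat d_t$ has mean $d_t=Au_t-b$, norm at most 2 and variance at most 1. The vector $\hat c_t$ has mean
$$c_t=\operatorname{sign}(z^0+Ru_t)+A^Ty_t,$$
which is a subgradient of $\mathcal L(\cdot,y_t)$ at $u_t$. Its entries satisfy
$$\mathbb E\,\hat c_{t,j}^{\,2}\le2(1+4m\|a_j\|^2)/q_j\le10m.$$

For all real $r$, we have $\exp(-\chi(r))\le1-r+r^2$ and $|\chi(r)-r|\le r^2$. The first inequality gives
$$\mathbb E\log Z_{T+1}\le\log(2m)-\tau\,\mathbb E\sum_t\langle c_t,u_t\rangle+10m\tau^2T.$$
Write $\bar u_j=\pi_{j,1}-\pi_{j,-1}$ for a probability vector $\pi$. Since $\log Z\ge\sum\pi_{j,\xi}\log\lambda_{j,\xi}$, the second inequality gives
$$\mathbb E\log Z_{T+1}\ge-\tau\,\mathbb E\sum_t\langle c_t,\bar u\rangle-10m\tau^2T.$$
Together these imply
$$\mathbb E\sum_t\langle c_t,u_t-\bar u\rangle\le9\sqrt{mT\log(2m)}.\tag{13}$$

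For $y\in Y$, expanding $\|y_{t+1}-y\|^2$ and summing gives $\sum_t\langle\hat d_t,y-y_t\rangle\le4\sqrt{mT}$. Moreover, $\mathbb E\|\sum_t(d_t-\hat d_t)\|\le\sqrt T$ and $\mathbb E\langle d_t-\hat d_t,y_t\rangle=0$. Hence
$$\mathbb E\max_{y\in Y}\sum_t\langle d_t,y-y_t\rangle\le6\sqrt{mT}.\tag{14}$$
By convexity,
$$\frac{T\Psi(z)}R\le\max_{y\in Y}\sum_t\mathcal L(u_t,y)\le\frac{T\Psi^*}R+\sum_t\langle c_t,u_t-\bar u\rangle+\max_{y\in Y}\sum_t\langle d_t,y-y_t\rangle.$$
Now (13), (14) and the choice of $T$ give (12).

*Step 4: cost.* Sort the columns by decreasing $q_j$. The indices with $q_j\ge U$ form a prefix of expected length at most $n+1$. Keep the weights in a binary tree of partial sums, in this order. Updating a prefix costs $O(\text{its length}+\log m)$, and drawing $(l,\xi)$ costs $O(\log m)$.

To accumulate $\sum_tu_t$, keep the running sum of $1/Z_t$. Coordinate $j$ then needs updating only when its weights change, and once at the end. An iteration thus has expected cost $O(n+\log m)$. Computing the $q_j$, the vector $b$ and a value of $\Psi$ costs $O(mn)$.

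*Step 5: the outer loop.* Start from $z=0$, and put $\delta_j=2^{-j}\Psi(0)=2^{1-j}\sqrt m\|x\|$. At stage $j=0,\dots,J-1$, run the inner loop $\lceil\log_2(J/\beta)\rceil$ times independently from the current point, with $R=2\delta_j/\eta$. Keep the point of least $\Psi$ among the results and the current point.

Suppose the stage starts with $\Psi(z)-\Psi^*\le\max\{\delta_j,4e\}$, as is true for $j=0$. If $\delta_j<4e$, the same bound holds with $j+1$, because $\Psi$ does not increase. Otherwise (11) gives $\|z-\bar s\|_1\le R$. By (12) and Markov's inequality, each run then reaches a gap of at most $\delta_{j+1}$ with probability at least $1/2$.

With probability at least $1-\beta$, the final gap is therefore at most $\max\{\delta_J,4e\}$. Output $s(z)$ and apply (10). ∎

## VI. Conclusion

SL0 converges, with the splines of [1], whenever the dictionary satisfies the condition under which BP recovers all sparse vectors. With a coordinatewise inner loop and a fixed margin, each halving of the error bound costs a constant multiple of one dense product with the dictionary. Deterministic methods based only on such products cannot match this. Exact recovery takes a number of operations polynomial in the dimensions, and for orthonormal rows nearly linear time is possible without precomputation.

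The numerical constants are conservative, and we make no claim about practical running times. Our bounds are polynomial in $1/\eta$, so other solvers may be faster when the margin is very small. The best dependence on $\eta$ compatible with linear cost remains open.

## References

[1] H. Mohimani, M. Babaie-Zadeh, I. Gorodnitsky and C. Jutten, "Sparse recovery using smoothed $\ell^0$ (SL0): Convergence analysis," arXiv:1001.5073, 2010.

[2] H. Mohimani, M. Babaie-Zadeh and C. Jutten, "A fast approach for overcomplete sparse decomposition based on smoothed $\ell^0$ norm," *IEEE Trans. Signal Process.*, 2009.

[3] S. Mallat and Z. Zhang, "Matching pursuits with time-frequency dictionaries," *IEEE Trans. Signal Process.*, 1993.

[4] S. Chen, D. Donoho and M. Saunders, "Atomic decomposition by basis pursuit," *SIAM J. Sci. Comput.*, 1998.

[5] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

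[6] L. Chen and Y. Gu, "The convergence guarantees of a non-convex approach for sparse recovery," *IEEE Trans. Signal Process.*, 2014.

[7] V. Roulet, N. Boumal and A. d'Aspremont, "Computational complexity versus statistical performance on sparse recovery problems," *Inf. Inference*, 2020.

[8] C. Kümmerle, C. Mayrink Verdun and D. Stöger, "Iteratively reweighted least squares for basis pursuit with global linear convergence rate," *NeurIPS*, 2021.

[9] J. van den Brand, Y. T. Lee, Y. P. Liu, T. Saranurak, A. Sidford, Z. Song and D. Wang, "Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances," *STOC*, 2021.

[10] M. B. Cohen, Y. T. Lee and Z. Song, "Solving linear programs in the current matrix multiplication time," *STOC*, 2019.

[11] T. Blumensath and M. Davies, "Iterative hard thresholding for compressed sensing," *Appl. Comput. Harmon. Anal.*, 2009.

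[12] L. Xiao and T. Zhang, "A proximal-gradient homotopy method for the sparse least-squares problem," *SIAM J. Optim.*, 2013.

[13] J. Kelner, J. Li, A. Liu, A. Sidford and K. Tian, "Semi-random sparse recovery in nearly-linear time," *COLT*, 2023.

[14] P. Zhao and B. Yu, "Stagewise Lasso," *J. Mach. Learn. Res.*, 2007.

[15] Yu. Nesterov, "Rounding of convex sets and efficient gradient methods for linear programming problems," *Optim. Methods Softw.*, 2008.

[16] M. B. Cohen, B. Cousins, Y. T. Lee and X. Yang, "A near-optimal algorithm for approximating the John ellipsoid," *COLT*, 2019.

[17] C.-H. Zhang, "Nearly unbiased variable selection under minimax concave penalty," *Ann. Statist.*, 2010.

[18] M. Sadeghi and M. Babaie-Zadeh, "Iterative sparsification-projection: Fast and robust sparse signal approximation," *IEEE Trans. Signal Process.*, 2016.

[19] A. Nemirovsky, "Information-based complexity of linear operator equations," *J. Complexity*, 1992.

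[20] G. Kornowski and O. Shamir, "The oracle complexity of simplex-based matrix games: Linear separability and Nash equilibria," *COLT*, 2025.

[21] N. Alon, L. Babai and A. Itai, "A fast and simple randomized parallel algorithm for the maximal independent set problem," *J. Algorithms*, 1986.

[22] K. Clarkson, E. Hazan and D. Woodruff, "Sublinear optimization for machine learning," *J. ACM*, 2012.

[23] Y. Carmon, Y. Jin, A. Sidford and K. Tian, "Coordinate methods for matrix games," *FOCS*, 2020.
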